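\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The KKT and value function systems in nonconvex bilevel optimization]{The KKT and value function systems in nonconvex bilevel optimization: an exponential gap with two lower-level variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The penalized Karush-Kuhn-Tucker (KKT) and value function reformulations of a bilevel problem each lead to a square system of equations. Experiments of Zemkoho and Zhou favour the second system. We compare the worst-case costs of the two systems for smooth, box-constrained problems with a possibly nonconvex lower level and a fixed penalty parameter. Let $n$ and $m$ be the numbers of upper- and lower-level variables. The KKT system can be solved to residual $\epsilon$ with $O(\epsilon^{-3})$ evaluations, where the constant is polynomial in $m$ and independent of $n$. For the value function system there is a sharp threshold. If $m=1$, then $O(\epsilon^{-6})$ evaluations suffice. If $m=2$ and $1/\epsilon$ is a suitable polynomial in $n$, then every randomized algorithm needs $2^{\Omega(n)}$ evaluations, and the task is PPAD-hard. The same threshold holds for first-order stationary points of nonconvex-nonconcave min-max problems on boxes: the cost is polynomial with one maximizing variable and exponential with two.
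\end{abstract}
\maketitle

\section{Introduction}
We consider the optimistic bilevel optimization problem
\begin{equation}\label{P}\tag{P}
\min_{x,y}~F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x):=\arg\min_{z\in Y}f(x,z),
\end{equation}
where $F$ and $f$ are smooth and need not be convex. The sets $X=[0,1]^n$ and $Y=[0,1]^m$ are described by $G(x):=(-x,\,x-\mathbf 1)\le0$ and $g(y):=(-y,\,y-\mathbf 1)\le0$.

There are two standard ways to turn \eqref{P} into a single-level problem. Replacing the lower level by its Karush-Kuhn-Tucker (KKT) conditions and penalizing complementarity with a parameter $\lambda>0$ gives
\begin{equation}\label{KKTR}\tag{KKTR$_\lambda$}
\min_{x,y,\mu}~F(x,y)-\lambda\mu^\top g(y)\quad\text{s.t.}\quad x\in X,\ \ y\in Y,\ \ \mu\ge0,\ \ \nabla_2f(x,y)+\nabla g^\top\mu=0.
\end{equation}
Using instead the lower-level value function (LLVF) $\varphi(x):=\min_{z\in Y}f(x,z)$, as in \cite{YZ}, gives
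\begin{equation}\label{LLVFR}\tag{LLVFR$_\lambda$}
\min_{x,y}~F(x,y)+\lambda\left(f(x,y)-\varphi(x)\right)\quad\text{s.t.}\quad x\in X,\ \ y\in Y.
\end{equation}

Zemkoho and Zhou \cite{ZZ}, building on \cite{FZZ}, attach a square system of equations to each model and solve both by a semismooth Newton method. They derive the LLVF system under convexity or inner semicontinuity assumptions, and they run the method on nonconvex lower-level problems as well. Their analysis does not single out either model, while their experiments favour the LLVF system. They leave open the comparison of theoretical performance bounds in a general setting.

Polynomial bounds for bilevel optimization are well developed when the lower level is strongly convex; see \cite{BLHZ,CJZ} and the references there. The hardness of general bilevel problems is studied in \cite{BLPV}, and low-dimensional nonconvex lower levels are treated by discretization in \cite{JTKH}. The results closest to ours concern first-order stationary points of min-max problems. Daskalakis, Skoulakis and Zampetakis \cite{DSZ} proved PPAD-hardness and an exponential query bound when the constraints couple the two players. For a product of boxes, PPAD-hardness is due to Bernasconi and Castiglioni \cite{BC}, and the exponential query bound to Bernasconi, Castiglioni, Celli and Hollender \cite{BCCH}. In these constructions the number of maximizing variables grows with the instance. To our knowledge, no such result at inverse polynomial accuracy was known for a bounded number of maximizing variables. In that case the inner problem can be solved globally by grid search.

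We organize the comparison around three questions. Throughout, the data and their first three derivatives are bounded, and the cost of an algorithm is the number of evaluations that it needs to bring the residual down to $\epsilon$.

\medskip\noindent\textbf{(Q1)} \emph{Can the KKT system always be solved at polynomial cost?} Yes. Both systems express stationarity for a min-max problem, and in the KKT case that problem is linear in the maximizing variable. A standard smoothing argument then gives $O(\epsilon^{-3})$ evaluations, with a constant that is polynomial in $m$, $\lambda$ and $1/\lambda$ and independent of $n$ (Theorem \ref{thm:kkt}).

\medskip\noindent\textbf{(Q2)} \emph{Can the LLVF system be solved at polynomial cost without lower-level convexity?} Yes, if $m=1$. Bisection over trajectories of gradient descent needs $O(\epsilon^{-6})$ evaluations for fixed $\lambda$, whatever the value of $n$ (Corollary \ref{cor:llvf}).

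\medskip\noindent\textbf{(Q3)} \emph{Does this remain true for $m\ge2$?} No, and this is our main result. For $m=2$ and $\epsilon=n^{-O(1)}$, every randomized algorithm needs $2^{\Omega(n)}$ evaluations, and the task is PPAD-hard (Theorem \ref{thm:main}). This holds even if the algorithm may choose $\lambda$ in a fixed compact subinterval of $(0,\infty)$ and receives derivatives of all orders. The underlying Theorem \ref{thm:minmax} shows that two maximizing variables suffice for the conclusions of \cite{BC,BCCH}. By Theorem \ref{thm:shoot}, two is the least possible number.

\medskip
Thus, in the worst case, the order of the two systems is the reverse of the one observed in \cite{ZZ}, and the gap is exponential. The lower bound applies in particular to the semismooth Newton method. The upper bounds are attained by other methods. We compare only the cost of solving the systems: without lower-level convexity, a solution of either one need not be feasible for \eqref{P}.

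Section \ref{sec:frame} sets up the comparison. Section \ref{sec:upper} answers (Q1) and (Q2), and Section \ref{sec:lower} answers (Q3).

\section{Optimality systems and framework for comparison}\label{sec:frame}
Norms are Euclidean or induced by the Euclidean norm. We write $\nabla_1f$ and $\nabla_2f$ for the gradients in the first and second argument, and $N_W$ for the normal cone to a box $W$. The Jacobians $\nabla G$ and $\nabla g$ are constant.

\subsection{The two systems}
For problem \eqref{P}, the \emph{KKT system} of \cite[Section 3.2]{ZZ} has the unknowns $(x,y,\mu,s,u,v,w)$ and reads
\begin{equation}\label{sysK}
\begin{gathered}
\nabla F(x,y)+\nabla(\nabla_2f)(x,y)^\top s+\left(\nabla G^\top u,\ \nabla g^\top(v-\lambda\mu)\right)=0,\\
\nabla_2f(x,y)+\nabla g^\top\mu=0,\qquad -\lambda g(y)+\nabla g\,s+w=0,\\
0\le u\perp -G(x)\ge0,\qquad 0\le v\perp -g(y)\ge0,\qquad 0\le\mu\perp -w\ge0.
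\end{gathered}
\end{equation}
The \emph{LLVF system} has the unknowns $(x,y,z,u,v,w)$ and reads
\begin{equation}\label{sysV}
\begin{gathered}
\nabla F(x,y)+\lambda\nabla f(x,y)-\lambda\left(\nabla_1f(x,z),\,0\right)+\left(\nabla G^\top u,\ \nabla g^\top v\right)=0,\\
\lambda\left(\nabla_2f(x,z)+\nabla g^\top w\right)=0,\\
0\le u\perp -G(x)\ge0,\qquad 0\le v\perp -g(y)\ge0,\qquad 0\le w\perp -g(z)\ge0.
\end{gathered}
\end{equation}
Replace each scalar condition $0\le a\perp b\ge0$ by the Fischer-Burmeister equation $\sqrt{a^2+b^2}-a-b=0$. Up to sign conventions, this gives the equations $\Phi_1^\lambda(\zeta)=0$ and $\Phi_2^\lambda(\zeta)=0$ of \cite[Section 4]{ZZ}. An \emph{$\epsilon$-solution} is a point with $\|\Phi_i^\lambda(\zeta)\|\le\epsilon$, which is the stopping rule used there.

\begin{defn}[problem class and evaluations]
The class $\mathcal P(n,m)$ consists of the problems \eqref{P} for which $F$ and $f$ are $\mathcal C^3$ and their derivatives of orders $0$ to $3$ have norm at most $1$ on $[-1,2]^{n+m}$. In our upper bounds, an \emph{evaluation} returns the first and second derivatives of the data at one point. In our lower bounds, it may return the germs of the data at that point, and hence all their derivatives.
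\end{defn}

\subsection{Min-max form of the systems}
\begin{defn}[min-max stationarity]
Let $W$ and $Z$ be boxes. A point $(\bx,z)\in W\times Z$ is \emph{$\epsilon$-stationary} for a function $H$, with minimizing variable $\bx$ and maximizing variable $z$, if
\[
\dist\left(-\nabla_\bx H(\bx,z),\,N_W(\bx)\right)\le\epsilon\quad\text{and}\quad\dist\left(\nabla_zH(\bx,z),\,N_Z(z)\right)\le\epsilon.
\]
\end{defn}
Such points exist for all $\epsilon\ge0$ by Brouwer's theorem. They satisfy
\begin{equation}\label{VI}
\langle\nabla_\bx H,\,\bx-\bx'\rangle\le\epsilon\|\bx-\bx'\|,\qquad\langle\nabla_zH,\,z'-z\rangle\le\epsilon\|z'-z\|\qquad(\bx'\in W,\ z'\in Z).
\end{equation}
For $\bx=(x,y)\in W:=X\times Y$ and $z\in Y$, put
\[
H_1(\bx,z):=F(x,y)+\lambda\langle\nabla_2f(x,y),\,y-z\rangle,\qquad H_2(\bx,z):=F(x,y)+\lambda\left(f(x,y)-f(x,z)\right).
\]
Maximizing $H_1$ over $z$ gives the gap function penalty of \cite{MZ}. On $W\times Y$, both functions and their first two derivatives are bounded by $L:=1+4\lambda\sqrt m$.

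\begin{lem}[systems and stationarity]\label{lem:equiv}
For problems in $\mathcal P(n,m)$, the following statements hold.
\begin{itemize}
\item[(i)] An $\epsilon$-stationary point of $H_1$ (resp.\ $H_2$) yields a $(2+1/\lambda)\epsilon$-solution of \eqref{sysK} (resp.\ \eqref{sysV}).
\item[(ii)] An $\epsilon$-solution of \eqref{sysV} with $\epsilon\le1/8$ can be rounded to a $C_0(1+\lambda)\sqrt{n+m}\,\epsilon$-stationary point of $H_2$, where $C_0$ is an absolute constant.
\end{itemize}
\end{lem}
\begin{proof}
(i) For $H_2$, express the two normal vectors through multipliers. For $H_1$, we have $\nabla_zH_1=-\lambda\nabla_2f(x,y)$. So there is $\mu\ge0$ with $\mu^\top g(z)=0$ such that $e:=\nabla_2f(x,y)+\nabla g^\top\mu$ has norm at most $\epsilon/\lambda$. Let $u$ and $v$ represent the normal vector at $\bx$, and put $s:=\lambda(y-z)$ and $w:=\lambda g(z)$. The third equation in \eqref{sysK} and all complementarity conditions then hold exactly. The left side of the second equation is $e$. That of the first is $\nabla_\bx H_1+(\nabla G^\top u,\nabla g^\top v)-(0,\lambda e)$, which has norm at most $2\epsilon$.

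(ii) We have $|\sqrt{a^2+b^2}-a-b|\ge(2-\sqrt2)|\min\{a,b\}|$ by \cite{Tseng}, so $|\min\{a,b\}|\le2\epsilon$ for each slack $a$ and its multiplier $b$. If $a\le2\epsilon$, move the corresponding coordinate to its bound and replace $b$ by $\max\{b,0\}$. Otherwise replace $b$ by $0$. Each unknown changes by at most $2\epsilon$, and complementarity now holds exactly. The two equations in \eqref{sysV} have Lipschitz constant $O(1+\lambda)$, which gives the claim.
\end{proof}

\section{Upper bounds}\label{sec:upper}
We use a standard property of projected gradient descent. Suppose that $\nabla V$ is $L'$-Lipschitz on a box $W$ and that $\max_WV-\min_WV\le\Delta$. A step $\bx^+=\operatorname{proj}_W(\bx-\nabla V(\bx)/L')$ lowers $V$ by at least $\frac{L'}2\|\bx^+-\bx\|^2$, and $\dist(-\nabla V(\bx^+),N_W(\bx^+))\le2L'\|\bx^+-\bx\|$. Hence
\begin{equation}\label{PG}
\text{one of the first }\lceil8L'\Delta/\epsilon^2\rceil\text{ steps ends at a point with }\dist(-\nabla V,N_W)\le\epsilon.
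\end{equation}
In this section $0<\epsilon\le1$.

\subsection{The KKT system}
The next proof is the usual smoothing argument for nonconvex-concave problems; cf.\ \cite{NSHLR}.

\begin{thm}[cost of the KKT system]\label{thm:kkt}
For every problem in $\mathcal P(n,m)$, an $\epsilon$-solution of \eqref{sysK} can be found with $O(\epsilon^{-3})$ evaluations. The constant is polynomial in $m$, $\lambda$ and $1/\lambda$, and it does not depend on $n$.
\end{thm}
\begin{proof}
Let $\delta:=\epsilon/\sqrt m$ and $V(\bx):=\max_{z\in Y}\{H_1(\bx,z)-\frac\delta2\|z\|^2\}$. The maximizer is $z(\bx)=\operatorname{proj}_Y(-\lambda\nabla_2f(\bx)/\delta)$, which is $(L/\delta)$-Lipschitz. Therefore $\nabla V(\bx)=\nabla_\bx H_1(\bx,z(\bx))$ is $L(1+L/\delta)$-Lipschitz and costs one evaluation. The oscillation of $V$ is at most $2L$. By \eqref{PG}, $O(L^3\sqrt m\,\epsilon^{-3})$ steps give a point with $\dist(-\nabla V(\bx),N_W(\bx))\le\epsilon$. Since $\nabla_zH_1-\delta z(\bx)\in N_Y(z(\bx))$ and $\delta\|z(\bx)\|\le\epsilon$, the point $(\bx,z(\bx))$ is $\epsilon$-stationary. Now rescale $\epsilon$ and apply Lemma \ref{lem:equiv}(i).
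\end{proof}

\subsection{The LLVF system}
The function $H_2$ need not be concave in $z$. We therefore \emph{descend} in all variables, including $z$, and search for a trajectory that does not reach the boundary of $Y$. Bisection between trajectories with different outcomes is known in fluid dynamics as edge tracking \cite{SYE}.

\begin{thm}[a shooting method for min-max stationarity]\label{thm:shoot}
Let $W$ be a box of any dimension and $Y=[0,1]^m$. Suppose that $H$ is $\mathcal C^2$ and that $H$, $\nabla H$ and $\nabla^2H$ are bounded by $L\ge1$ on $W\times Y$. There is $T=O(mL^3\epsilon^{-3})$ such that an $\epsilon$-stationary point of $H$ can be found with $O(T^2)$ gradient evaluations if $m=1$, and with $2^{O(mT)}$ gradient evaluations in general.
\end{thm}
\begin{proof}
Put $\eta:=\epsilon/(4L\sqrt m)$, $K:=2L/\eta$, $Y':=[\eta,1-\eta]^m$ and
\[
\tilde H(\bx,z):=H(\bx,z)-\tfrac K2\dist(z,Y')^2.
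\]
Its gradient is $(L+K)$-Lipschitz, and its oscillation is at most $2L+\sqrt m$. Let $\mathcal A$ be the projected gradient step for minimizing $\tilde H$ over $W\times Y$, with step size $1/(L+K)$. The map $\mathcal A$ is $2$-Lipschitz. Moreover, $\partial_{z_i}\tilde H\ge L$ where $z_i=0$, and $\partial_{z_i}\tilde H\le-L$ where $z_i=1$. So a coordinate $z_i$ that reaches $0$ or $1$ stays there.

Fix $\bx^0\in W$, put $T:=\lceil32(L+K)(2L+\sqrt m)/\epsilon^2\rceil$, and let $\Theta(z)$ be the $z$-component of $\mathcal A^T(\bx^0,z)$, the result of $T$ steps. The map $\Theta:Y\to Y$ is $2^T$-Lipschitz and sends each face of $Y$ into itself.

We claim that it suffices to find $z^0$ with $\Theta(z^0)\in(0,1)^m$. In that case every iterate from $(\bx^0,z^0)$ has its $z$-component in $(0,1)^m$. By \eqref{PG}, one of them satisfies
\[
\dist(-\nabla_\bx H,N_W(\bx))\le\epsilon/2,\qquad\|\nabla_zH-K(z-\operatorname{proj}_{Y'}z)\|\le\epsilon/2.
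\]
Obtain $\hat z$ by moving the coordinates of $z$ below $\eta$ to $0$ and those above $1-\eta$ to $1$. Then $K(z-\operatorname{proj}_{Y'}z)\in N_Y(\hat z)$, and $\nabla H$ changes by at most $L\sqrt m\,\eta=\epsilon/4$. So $(\bx,\hat z)$ is $\epsilon$-stationary.

Let $m=1$. Start from $[a,b]=[0,1]$, so that $\Theta(a)=0$ and $\Theta(b)=1$, and evaluate $\Theta$ at the midpoint. Either the value lies in $(0,1)$, or we can halve the interval and keep these two equalities. After $T+1$ halvings we would have $1=\Theta(b)-\Theta(a)\le2^T(b-a)=1/2$. Hence at most $T+1$ trajectories are needed.

For general $m$, the Poincar\'e-Miranda theorem gives $z^*$ with $\Theta(z^*)=(\frac12,\dots,\frac12)$. Any $z^0$ within $2^{-T}/4$ of $z^*$ will do, and a grid of $2^{O(mT)}$ points contains one.
\end{proof}

Applying the theorem to $H_2$ and using Lemma \ref{lem:equiv}(i), we obtain the answer to (Q2).

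\begin{cor}[cost of the LLVF system]\label{cor:llvf}
Fix $\lambda>0$ and $m$. For every $n$ and every problem in $\mathcal P(n,m)$, an $\epsilon$-solution of \eqref{sysV} can be found with $O(\epsilon^{-6})$ evaluations if $m=1$, and with $\exp(O(\epsilon^{-3}))$ evaluations if $m\ge2$. The constants do not depend on $n$.
\end{cor}

\section{Lower bound with two lower-level variables}\label{sec:lower}
A randomized algorithm is required to succeed with probability at least $2/3$ on every instance. In statements on PPAD-hardness, the data are given by programs that approximate their values and first three derivatives at rational points, in time polynomial in the input length and the number of requested bits.

\begin{thm}[min-max problems with two maximizing variables]\label{thm:minmax}
There are constants $c,C>0$ such that the following holds for all large $n$. Consider $\mathcal C^\infty$ functions $H$ whose derivatives of orders $0$ to $3$ are bounded by $1$ on $[-1,2]^{n+2}$. Every randomized algorithm that finds an $n^{-C}$-stationary point of $H$ on $[0,1]^n\times[0,1]^2$ needs at least $2^{cn}$ evaluations in the worst case. The task is also PPAD-hard.
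\end{thm}

\begin{thm}[hardness of the LLVF system]\label{thm:main}
There are constants $c,C>0$ such that the following holds for every fixed $\Gamma\ge1$, all large $n$, and $\epsilon=(\Gamma n)^{-C}$.
\begin{itemize}
\item[(i)] Every randomized algorithm that, given a problem in $\mathcal P(n,2)$, returns some $\lambda\in[1/\Gamma,\Gamma]$ and an $\epsilon$-solution of \eqref{sysV} for this $\lambda$ needs at least $2^{cn}$ evaluations in the worst case. The task is also PPAD-hard.
\item[(ii)] If a rational $\lambda\in[1/\Gamma,\Gamma]$ is prescribed, the same conclusions hold for the subclass of problems with $F=-\lambda f$. In this subclass the penalty is exact: every global solution of \eqref{P} solves \eqref{LLVFR}.
\end{itemize}
\end{thm}

The proof starts from a sum of cosines whose critical points form a grid. We pair adjacent grid points so that the unpaired ones are hard to find, and we remove each pair by a push along the segment that joins it. A bounded function of one variable cannot supply a steady push in one direction. We construct a bounded function of several variables that does so at all of its min-max stationary points, except at some that are again hard to find. The device of using a hard fixed point problem twice, once globally and once inside a gadget, comes from \cite{BC}. The gadget here is different, and all pairs share a single copy of it. This is why two maximizing variables are enough.

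\subsection{The Sperner problem}
Let $k\ge5$ and $R:=2^k$. Let $d_0,d_1,d_2\in\R^2$ be unit vectors with sum zero. The points
\[
p_b:=\frac1R\sum_{i=0}^2b_id_i,\qquad b\in\mathbb Z^3,\quad b_0+b_1+b_2=R,
\]
are the vertices of a tiling of the plane by equilateral triangles of side $\sqrt3/R<0.06$. A \emph{Sperner colouring} gives each $b\ge0$ a colour $\kappa(b)\in\{0,1,2\}$ with $b_{\kappa(b)}>0$. By Sperner's lemma, some triangle of the tiling is \emph{trichromatic}, that is, it carries all three colours. We use two known results on finding one.

\begin{thm}[complexity of the planar Sperner problem]\label{thm:sperner}
If $\kappa$ is given by a Boolean circuit, finding a trichromatic triangle is PPAD-complete \cite{CD}. If $\kappa$ is given by an oracle, every randomized algorithm needs $R^{\Omega(1)}$ queries \cite{FISV}.
\end{thm}

We extend $\kappa$ to the whole tiling. If $b$ has a negative entry, let $\kappa(b)$ be the first index at which $b_i$ is largest. Then $b_{\kappa(b)}>0$ still holds. No new trichromatic triangle appears, because if $b_i<0$ at one vertex of a triangle, then $b_i\le0$ at all three. Since $\langle d_i,p_b\rangle=(3b_i-R)/(2R)$, and since $\|p_b\|\le1$ for $b\ge0$, we also have
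\begin{equation}\label{outward}
\langle d_{\kappa(b)},p_b\rangle=\max_i\,\langle d_i,p_b\rangle\ge\tfrac12\|p_b\|\qquad\text{whenever }\|p_b\|>1.
\end{equation}

A function built from $\kappa$ is called \emph{local} if, at each point, $O(1)$ adaptive queries to $\kappa$ determine it in a neighbourhood of that point. It is called \emph{tame} if it is $\mathcal C^\infty$ and its derivatives of orders $0$ to $3$ are bounded by $(\Gamma k)^{O(1)}$ wherever all its arguments lie in $[-30,30]$. The argument $\tau$ introduced below is allowed to range over all of $\R$. All cutoff functions are built from one smooth nondecreasing function $\chi$, computable in polynomial time, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Since $\chi$ and $1-\chi$ are nonnegative and have bounded second derivatives, Taylor's formula gives
\begin{equation}\label{glaeser}
\chi'=O(\sqrt\chi)\qquad\text{and}\qquad\chi'=O(\sqrt{1-\chi}).
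\end{equation}

\subsection{Encoding the colouring with moderate derivatives}
Let $(\phi_b)$ be the smooth partition of unity obtained by normalizing radial bumps centred at the points $p_b$, with radius $3/4$ of the side length. These bumps cover the plane, and on each triangle only the three functions belonging to its vertices can be nonzero. Put
\[
B(p):=\sum_b\phi_b(p)\,d_{\kappa(b)}.
\]
Then $\|B\|\le1$. A convex combination of two of the $d_i$ has norm at least $1/2$, so $\|B(p)\|<1/2$ only in trichromatic triangles. The $j$th derivative of $B$ has size $O(R^j)$, which is too large for our purpose. We therefore represent a point of the plane at all binary scales at once.

Let $q=(q_0,\dots,q_k)\in\R^{4k+2}$, with $q_0\in\R^2$ and $q_1,\dots,q_k\in\mathbb C^2$. Fix a smooth map $\psi$ from $\mathbb C$ to the closed unit disc with $\psi(a)=(a/|a|)^2$ for $|a|\ge1/2$. Acting componentwise, define
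\[
\gamma_1:=\exp(2\mathrm iq_0),\qquad\gamma_j:=\psi(q_{j-1})\quad(2\le j\le k),\qquad E(q):=\sum_{j=1}^k\|q_j-\gamma_j\|^2.
\]
On the open set $\{E<1/100\}$, put $\theta_0:=q_0$, and let $\theta_j\in\R^2$ be the componentwise argument of $q_j$ that is nearest to $2\theta_{j-1}$. By induction,
\[
\gamma_j=\exp(2\mathrm i\theta_{j-1})\qquad\text{and}\qquad\|\theta_j-2\theta_{j-1}\|_\infty\le\arcsin(0.1)<0.11.
\]
Hence $p(q):=\theta_k/R$ satisfies $\|p(q)-q_0\|<0.16$. The map $\theta_k$ is continuous, so it is locally a branch of $\arg q_k$. Its derivatives are therefore bounded by absolute constants, and so are those of $B(p(q))$.

Let $\omega(q)\in[0,1]$ be a product of cutoffs in $E(q)$ and $\|q_0\|^2$. We choose it so that $\omega=1$ if $E\le1/400$ and $\|q_0\|\le2$, and $\omega=0$ if $E\ge1/200$ or $\|q_0\|\ge3$. The function
\[
\hat B(q):=(1-\omega(q))\,q_0+\omega(q)\,B(p(q))
\]
is defined for all $q$, and it is local and tame. We call $q$ \emph{revealing} if $E(q)\le1/400$ and $\|\hat B(q)\|<1/4$.

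\begin{lem}[properties of the encoding]\label{lem:code}
If $\hat B(q)\ne q_0$, then $\|q_0\|\le3$ and $\|\hat B(q)\|\le3$. If $q$ is revealing, then $p(q)$ lies in a trichromatic triangle.
\end{lem}
\begin{proof}
The first claim follows from the choice of $\omega$. Let $q$ be revealing, and suppose that $\|q_0\|\ge2$. Every $b$ with $\phi_b(p(q))>0$ has $\|p_b-q_0\|<1/4$. By \eqref{outward},
\[
\langle d_{\kappa(b)},q_0\rangle\ge\tfrac12\left(\|q_0\|-\tfrac14\right)-\tfrac14\ge\tfrac14\|q_0\|.
\]
Thus $\langle\hat B(q),q_0\rangle\ge\frac14\|q_0\|$, which contradicts $\|\hat B(q)\|<1/4$. So $\|q_0\|<2$. Then $\omega(q)=1$ and $\|B(p(q))\|<1/4$.
\end{proof}

\subsection{A bounded function that appears to decrease forever}
Let $Q:=[-10,10]^{4k+2}$, $Z:=[-10,10]^2$ and $z^\circ:=(-10,-10)$. In what follows, $q\in Q$ is a minimizing variable and $z\in Z$ is the maximizing variable.

\begin{lem}[the descending gadget]\label{lem:stairs}
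There are a local and tame function $\Lambda(\tau,q,z)$ and a number $\eta=k^{-O(1)}$ in $(0,1)$ with the following properties.
\begin{itemize}
\item[(i)] $\Lambda(\tau,q,z^\circ)=0$ for all $\tau$ and $q$.
\item[(ii)] If $(q,z)$ is $\eta$-stationary for $\Lambda(\tau,\cdot,\cdot)$ on $Q\times Z$ and $q$ is not revealing, then $\partial_\tau\Lambda(\tau,q,z)\le-2$.
\end{itemize}
\end{lem}
\begin{proof}
We first deform the constant function $0$ into the constant function $1$. Let $A:=400$, $\gamma_0:=z$ and $e_j:=A\|q_j-\gamma_j\|^2$ for $0\le j\le k$. Let $\sigma$ be smooth and nondecreasing, with $\sigma(r)\le r$ for all $r$, $\sigma(r)=r$ for $r\le1$, and $\sigma$ constant for $r\ge2$. The deformation has $M:=k+5$ stages, each with a parameter $t\in[0,1]$:
\[
\begin{array}{ll}
\text{stage }j\ \ (0\le j\le k):\quad & h=e_0+\dots+e_{j-1}+t\,e_j,\\[2pt]
\text{stage }k+1: & h=AE+(1-t)\,e_0+t\,\sigma(e_0),\\[2pt]
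\text{stage }k+2: & h=AE+\sigma\big(A\|z-q_0-t(\hat B-q_0)\|^2\big),\\[2pt]
\text{stage }k+3: & h=(1-t)\big[AE+\sigma(A\|z-\hat B\|^2)\big]+t\big[1-A\|z\|^2\big],\\[2pt]
\text{stage }k+4: & h=1-(1-t)A\|z\|^2.
\end{array}
\]
Each stage begins where the previous one ends. For $\tau\in[j,j+1]$, define $h(\tau,q,z)$ by stage $j$ with $t=\chi(\tau-j)$. Since $h=0$ at $\tau=0$ and $h=1$ at $\tau=M$, the function $h-\tau/M$ extends to a smooth function $\tilde h$ with period $M$ in $\tau$. It is local and tame.

To obtain (i), take a smooth cutoff $\rho(z)$ that equals $1$ for $\|z\|\le6$ and $0$ for $\|z\|\ge7$. Take also a smooth nondecreasing function $\beta$ of $\|z\|$ that vanishes for $\|z\|\le5$ and has radial derivative $1$ for $\|z\|\ge6$. Choose $C_1=k^{O(1)}$ with $\|\nabla_z(\rho\tilde h)\|\le C_1-1$ on $\R\times Q\times Z$. Put
\[
\Lambda_0:=\rho(z)\,\tilde h(\tau,q,z)-C_1\left(\beta(z)-\beta(z^\circ)\right),\qquad\Lambda:=4M\Lambda_0.
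\]
Then $\Lambda$ is local and tame, and (i) holds.

For (ii), we may assume that $\tau\in[0,M]$. The point $(q,z)$ is also $\eta$-stationary for $\Lambda_0$. By \eqref{VI} with $z'=0$, we have $\langle\nabla_z\Lambda_0,z\rangle\ge-\eta\|z\|$. If $\|z\|\ge6$, the left side is at most $-\|z\|$, which is impossible. So $\|z\|<6$, and there $\rho=1$. Consequently $\nabla_q\Lambda_0=\nabla_qh$ and $\partial_\tau\Lambda_0=\partial_\tau h-1/M$. The properties of $\beta$ also give
\begin{equation}\label{zstat}
\langle\nabla_zh,z\rangle\ge-\eta\|z\|,\qquad\text{and}\qquad\|\nabla_zh\|\le\eta\ \text{ if }\|z\|\le4.
\end{equation}
We claim that in every stage $\partial_\tau h=\chi'\,\partial_th\le C_2\sqrt\eta$, with an absolute constant $C_2\ge1$.

\emph{Stages $j\le k$.} The variable $q_j$ occurs only in $te_j$, and replacing $q_j$ by $\gamma_j$ keeps $q$ in $Q$. So \eqref{VI} gives $2tA\|q_j-\gamma_j\|\le\eta$. As $\|q_j-\gamma_j\|\le40$, it follows from \eqref{glaeser} that $\partial_\tau h=O(\sqrt t\,\|q_j-\gamma_j\|^2)=O(\sqrt\eta)$.

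\emph{Stage $k+1$.} Here $\partial_th=\sigma(e_0)-e_0\le0$.

\emph{Stage $k+2$.} Here $\partial_th=-\langle\nabla_zh,\hat B-q_0\rangle$. Suppose that this is nonzero. By Lemma \ref{lem:code}, the segment from $q_0$ to $\hat B$ lies in the disc of radius $3$. The argument of $\sigma$ is less than $2$, so $z$ is within distance $1$ of that segment. Thus $\|z\|\le4$, and \eqref{zstat} gives $|\partial_th|\le6\eta$.

\emph{Stage $k+3$.} Here $\partial_th=1-A\|z\|^2-AE-\sigma(A\|z-\hat B\|^2)$. If this were positive, then $E<1/400$, $\|z\|<1/20$ and $\|z-\hat B\|<1/20$, so $q$ would be revealing. Hence $\partial_th\le0$.

\emph{Stage $k+4$.} The first inequality in \eqref{zstat} gives $2(1-t)A\|z\|\le\eta$. By \eqref{glaeser}, $\partial_\tau h=O(\sqrt{1-t}\,\|z\|^2)=O(\sqrt\eta)$.

This proves the claim. With $\eta:=(2C_2M)^{-2}$ we get $\partial_\tau\Lambda_0\le-1/(2M)$, which is (ii).
\end{proof}

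\subsection{Pairing the points of a grid}
A \emph{domino} in $\{0,1,2\}^N$ is a pair of grid points at distance $1$. The pairing below is a combinatorial vector field, in the sense of Forman \cite{Forman}, on the faces of the $N$-cube.

\begin{lem}[a pairing with hidden defects]\label{lem:domino}
Let $N:=4k+11$. There is a family $\mathcal D$ of disjoint dominoes in $\{0,1,2\}^N$ such that every uncovered grid point determines a trichromatic triangle. The domino that covers a given point, if there is one, can be found in polynomial time with $O(1)$ queries to $\kappa$.
\end{lem}
\begin{proof}
We begin with the usual directed graph of Sperner's lemma \cite{Papa}. Its nodes are the triangles in the region $\{b_0,b_1,b_2\ge-1\}$, together with one node for the exterior. The boundary of this region contains exactly one edge with colours $\{0,1\}$, and it lies on the side $b_2=-1$. Draw an arc across each edge of the region with colours $\{0,1\}$, always with colour $0$ on the same hand, chosen so that the boundary edge is crossed inwards. All in- and out-degrees are at most $1$. The exterior is a source, and every other node of total degree $1$ is a trichromatic triangle. Label the nodes by strings in $\{0,1\}^{2k+4}$, using the zero string for the exterior.

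Next we draw this graph along the edges of the cube $\{0,1\}^{N-1}$, whose vertices consist of two labels and two further bits. Replace each arc $a\to b$ by the path
\[
(a,0,00)\rightsquigarrow(a,b,00)\to(a,b,10)\rightsquigarrow(b,b,10)\to(b,b,11)\rightsquigarrow(b,0,11)\to(b,0,01)\to(b,0,00),
\]
where $\rightsquigarrow$ flips the differing bits from left to right. Each inner vertex of this path shows either the tail $a$ or the head $b$, in a position determined by its last two bits. It therefore determines the arc. So the new graph again has in- and out-degrees at most $1$, and the neighbours of a vertex can be found with $O(1)$ queries. Its vertices of degree $1$ are the origin, which is a source, and the vertices $(a,0,00)$ with $a$ trichromatic.

Finally, write the grid points as $(l,o)$ with $l\in\{0,1,2\}$ and $o\in\{0,1,2\}^{N-1}$. Let $\operatorname{par}(o)\in\{0,1\}$ be the parity of the coordinate sum of $o$. The family $\mathcal D$ consists of the following dominoes:
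\begin{itemize}
\item $\{(\operatorname{par}(o),o),\,(\operatorname{par}(o),o')\}$ for each arc $o\to o'$ of the new graph;
\item $\{(0,o),\,(1,o)\}$ for each $o$ that lies on no arc;
\item $\{(2,o),\,(2,o')\}$ for $o\ne0$, where $o'$ arises by exchanging $1$ and $2$ in the first nonzero entry of $o$;
\item $\{(1,0),\,(2,0)\}$.
\end{itemize}
An arc leaving $o$ covers $(\operatorname{par}(o),o)$, and an arc entering $o$ covers $(1-\operatorname{par}(o),o)$. Hence the dominoes are disjoint, and $(l,o)$ can be uncovered only if $o\ne0$ has degree $1$.
\end{proof}

\subsection{Proofs of the main theorems}
On $\Xi:=[-\frac12,\frac52]^N$, let $P(\xi):=-\frac1\pi\sum_j\cos(\pi\xi_j)$. Then $\partial_jP=\sin(\pi\xi_j)$, so the critical points of $P$ are the grid points.

Let $D\in\mathcal D$ be parallel to the $i$th axis, with lower endpoint $o$. Define
\[
a_D(\xi):=\alpha_1(\xi_i-o_i)\;\alpha_2\Big(\sum_{j\ne i}(\xi_j-o_j)^2\Big),\qquad\tau_D(\xi):=(-1)^{o_i}\xi_i.
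\]
Here $\alpha_1$ and $\alpha_2$ are smooth cutoffs with values in $[0,1]$. The first equals $1$ on $[-\frac18,\frac98]$ and vanishes outside $(-\frac14,\frac54)$. The second equals $1$ on $[0,\frac1{64}]$ and vanishes on $[\frac1{16},\infty)$. The segments spanned by disjoint dominoes are at distance at least $1$ in the maximum norm. So the functions $a_D$ have disjoint supports, which lie in the interior of $\Xi$.

Let $U\ge1$ be a polynomial bound for $|\Lambda|$ and $|\partial_\tau\Lambda|$ on $\R\times Q\times Z$. Choose an integer $K=(\Gamma k)^{O(1)}$ with $\Gamma^2U\sup\|\nabla a_D\|\le K/20$. For $r\in[1,\Gamma^2]$, put
\[
\Psi(\xi,q,z):=\frac1K\sum_{D\in\mathcal D}a_D(\xi)\,\Lambda\big(K\tau_D(\xi),q,z\big),\qquad J_r:=P+r\Psi.
\]
The function $\Psi$ is tame. It is also local, because if $\xi$ lies in the support of $a_D$, then every grid point nearest to $\xi$ belongs to $D$.

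\begin{lem}[stationary points solve the Sperner problem]\label{lem:final}
Let $r\in[1,\Gamma^2]$ and $\epsilon_1:=\eta/(20UK)$. Suppose that $((\xi,q),z)$ is $\epsilon_1$-stationary for $J_r$ on $(\Xi\times Q)\times Z$. Then the grid point nearest to $\xi$ is uncovered, or $q$ is revealing.
\end{lem}
\begin{proof}
We use $\epsilon_1\le1/20$, and $|\sin\pi s|\ge2|s|$ for $|s|\le1/2$.

Suppose first that $\xi$ lies in none of the supports. Then $\nabla_\xi J_r=\nabla P$. At a boundary coordinate, $-\partial_jP$ has modulus $1$ and points into $\Xi$, so $\xi$ is an interior point. Hence $\|\nabla P(\xi)\|\le1/20$, and $\xi$ is within $1/40$ of a grid point. If a domino $D$ covered that point, we would have $a_D(\xi)=1$. So the point is uncovered.

Now let $\xi$ lie in the support of $a_D$, with $i$ and $o$ as above, and write $a:=a_D(\xi)$. By the choice of $K$, the term of $\nabla_\xi J_r$ that contains $\nabla a_D$ has norm at most $1/20$. Since $\|\nabla_\xi J_r\|\le1/20$, we obtain
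\begin{equation}\label{xistat}
\big\|(\sin\pi\xi_j)_{j\ne i}\big\|\le\tfrac1{10},\qquad\big|\sin\pi(\xi_i-o_i)+ra\,\partial_\tau\Lambda\big|\le\tfrac1{10}.
\end{equation}
The first inequality gives $\sum_{j\ne i}(\xi_j-o_j)^2\le1/400$, so $a=\alpha_1(\xi_i-o_i)$. Therefore
\begin{equation}\label{dich}
a=1\qquad\text{or}\qquad\sin\pi(\xi_i-o_i)\le-\sin\tfrac\pi8<-\tfrac13.
\end{equation}
If $ra<1/(10U)$, then $a<1$, and \eqref{xistat} gives $|\sin\pi(\xi_i-o_i)|\le1/5$. This contradicts \eqref{dich}, so $ra\ge1/(10U)$.

As a function of $(q,z)$, $J_r$ equals $(ra/K)\Lambda$ plus a constant. Since $\epsilon_1K/(ra)\le\eta$, the point $(q,z)$ is $\eta$-stationary for $\Lambda(K\tau_D(\xi),\cdot,\cdot)$. If $q$ were not revealing, Lemma \ref{lem:stairs} and \eqref{xistat} would give
\[
\sin\pi(\xi_i-o_i)\ge2ra-\tfrac1{10}.
\]
This is incompatible with both cases of \eqref{dich}.
\end{proof}

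\begin{proof}[Proof of Theorems \ref{thm:minmax} and \ref{thm:main}]
The variable $(\xi,q)$ has dimension $8k+13$. Take the largest $k$ with $8k+13\le n$, and let the data be independent of any remaining coordinates. Map $\Xi\times Q$ and $Z$ affinely onto unit cubes, coordinate by coordinate, sending $z^\circ$ to $0$. All side lengths exceed $1$, so $\epsilon_1$-stationarity in the new coordinates implies $\epsilon_1$-stationarity in the old ones. By tameness there is $\Omega=(\Gamma n)^{O(1)}$ such that the derivatives of orders $0$ to $3$ of $\hat P:=P/\Omega$ and $\hat\Psi:=\Psi/\Omega$ are bounded by $1/(16\Gamma)$ on $[-1,2]^{n+2}$.

For Theorem \ref{thm:minmax}, take $\Gamma=1$ and $H:=\hat P+\hat\Psi$. If $C$ is large, an $n^{-C}$-stationary point of $H$ is $\epsilon_1$-stationary for $J_1$.

For Theorem \ref{thm:main}, take $C$ so large that Lemma \ref{lem:equiv}(ii) turns an $\epsilon$-solution of \eqref{sysV} into an $\epsilon'$-stationary point of $H_2$, where $\epsilon':=\epsilon_1/(\Gamma\Omega)<1/16$. In case (i), let
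\[
F(x,y):=\frac{\hat P(x)}\Gamma+\frac{y_1+y_2}8,\qquad f(x,y):=-\hat\Psi(x,y).
\]
This problem lies in $\mathcal P(n,2)$. For $\lambda\le\Gamma$, both components of $\nabla_yH_2$ are at least $1/16$, so $\epsilon'$-stationarity forces $y=0$. By Lemma \ref{lem:stairs}(i), $f(\cdot,0)$ vanishes identically. Hence $(x,z)$ is $\epsilon'$-stationary for $\hat P/\Gamma+\lambda\hat\Psi=J_{\lambda\Gamma}/(\Gamma\Omega)$, and $\lambda\Gamma\in[1,\Gamma^2]$.

In case (ii), let $F:=\hat P+\hat\Psi$ and $f:=-F/\lambda$. This problem also lies in $\mathcal P(n,2)$, and $H_2(x,y,z)=F(x,z)=J_1/\Omega$. For any problem with $F=-\lambda f$, the objective of \eqref{LLVFR} equals $\max_{z\in Y}F(x,z)$. This is the value of $F(x,y)$ for $y\in S(x)$, so the penalty is exact.

In all three cases, a solution gives an $\epsilon_1$-stationary point of some $J_r$. By Lemmas \ref{lem:final}, \ref{lem:domino} and \ref{lem:code}, we then find a trichromatic triangle by inspecting the grid point nearest to $\xi$ and the $O(1)$ triangles near $p(q)$. The data are local, so each evaluation can be simulated with $O(1)$ queries to $\kappa$. Theorem \ref{thm:sperner} now gives the lower bound $R^{\Omega(1)}\ge2^{cn}$.

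If $\kappa$ is given by a circuit, the data are explicit compositions of polynomially many fixed functions, with case distinctions that can be made on overlapping open sets. They and their derivatives can thus be approximated in polynomial time, and the decoding just described takes polynomial time as well. This proves PPAD-hardness.
\end{proof}

\begin{rem}
The colours needed to simulate an evaluation depend only on $x$. The lower bound therefore survives if an evaluation at $x$ returns the data on a neighbourhood of $\{x\}\times\R^2$, and so reveals $\varphi(x)$ and $S(x)$ exactly. Adding unused lower-level variables extends it to every fixed $m\ge2$.
\end{rem}

Choosing $n$ of order $\epsilon^{-1/C}$ in Theorem \ref{thm:main} expresses the lower bound in terms of $\epsilon$ alone. Table \ref{tab} collects the results in this form.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
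\begin{tabular}{l|l|l}
\hline
 & \textbf{KKT system} \eqref{sysK} & \textbf{LLVF system} \eqref{sysV}\\
\hline
Dependence of $H_i$ on $z$ & linear & that of $-\lambda f(x,\cdot)$\\
Upper bound, $m=1$ & $O(\epsilon^{-3})$ & $O(\epsilon^{-6})$\\
Upper bound, $m\ge2$ & $O(\epsilon^{-3})$ & $\exp(O(\epsilon^{-3}))$\\
Lower bound, $m\ge2$ & --- & $\exp(\epsilon^{-\Omega(1)})$\\
\hline
\end{tabular}
\medskip
\caption{Worst-case number of evaluations over all $n$ and all problems in $\mathcal P(n,m)$, for fixed $m$ and $\lambda$.}\label{tab}
\end{table}

\section{Conclusions and future work}
For smooth box-constrained problems, the KKT system can be solved at polynomial cost in every dimension. Without lower-level convexity, the LLVF system can be solved at polynomial cost exactly when there is a single lower-level variable. Its smaller size and its milder demand for derivatives therefore give no general guarantee of better performance. Being worst-case results, these do not conflict with the experiments of \cite{ZZ}.

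The difficulty does not lie in computing $\varphi$, which for $m=2$ can be approximated on a grid. Approximate stationarity of the nonsmooth problem \eqref{LLVFR} itself is then accessible by the methods of \cite{JNJ,JTKH}, but it involves a convex combination of gradients $\nabla_1f(x,z)$ at several points $z$. What is hard is to balance the upper-level equation with the single point $z$ that \eqref{sysV} allows.

Three questions remain open. We have not tried to optimize the exponents in Table \ref{tab}. Our hard instances are smooth but not polynomial, and we do not know whether hardness persists for $m=2$ and polynomial data of fixed degree. Finally, it would be useful to have a globalization of the semismooth Newton method that attains the polynomial bounds of Section \ref{sec:upper} and keeps its fast local convergence.

\begin{thebibliography}{99}
\bibitem{BC} M. Bernasconi and M. Castiglioni, \emph{The complexity of min-max optimization with product constraints}, preprint (2026).
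\bibitem{BCCH} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, \emph{Min-max optimization requires exponentially many queries}, preprint (2026).
\bibitem{BLHZ} J. Bi, J. Li, M. Hong, and S. Zhang, \emph{On second-order methods for bilevel optimization}, arXiv:2606.20534.
\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, \emph{Geometric and computational hardness of bilevel programming}, arXiv:2407.12372.
\bibitem{CJZ} L. Chen, K. Ji, and J. Zhang, \emph{On the condition number dependency in bilevel optimization}, arXiv:2511.22331.
\bibitem{CD} X. Chen and X. Deng, \emph{On the complexity of 2D discrete fixed point problem}, Theoret. Comput. Sci. \textbf{410} (2009), 4448--4456.
\bibitem{DSZ} C. Daskalakis, S. Skoulakis, and M. Zampetakis, \emph{The complexity of constrained min-max optimization}, Proc. 53rd ACM Symposium on Theory of Computing, 2021.
\bibitem{FZZ} A. Fischer, A. B. Zemkoho, and S. Zhou, \emph{Semismooth Newton-type method for bilevel optimization: global convergence and extensive numerical experiments}, arXiv:1912.07079.
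\bibitem{Forman} R. Forman, \emph{Combinatorial vector fields and dynamical systems}, Math. Z. \textbf{228} (1998), 629--681.
\bibitem{FISV} K. Friedl, G. Ivanyos, M. Santha, and Y. F. Verhoeven, \emph{On the black-box complexity of Sperner's lemma}, Theory Comput. Syst. \textbf{45} (2009), 629--646.
\bibitem{JTKH} X. Jiang, I. Tsaknakis, P. Khanduri, and M. Hong, \emph{A discretization approach for bilevel optimization with low-dimensional and non-convex lower-level}, arXiv:2505.10830.
\bibitem{JNJ} C. Jin, P. Netrapalli, and M. I. Jordan, \emph{What is local optimality in nonconvex-nonconcave minimax optimization?}, Proc. 37th International Conference on Machine Learning, 2020.
\bibitem{MZ} P. Marcotte and D. L. Zhu, \emph{Exact and inexact penalty methods for the generalized bilevel programming problem}, Math. Program. \textbf{74} (1996), 141--157.
\bibitem{NSHLR} M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, \emph{Solving a class of non-convex min-max games using iterative first order methods}, Advances in Neural Information Processing Systems \textbf{32}, 2019.
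\bibitem{Papa} C. H. Papadimitriou, \emph{On the complexity of the parity argument and other inefficient proofs of existence}, J. Comput. System Sci. \textbf{48} (1994), 498--532.
\bibitem{SYE} J. D. Skufca, J. A. Yorke, and B. Eckhardt, \emph{Edge of chaos in a parallel shear flow}, Phys. Rev. Lett. \textbf{96} (2006), 174101.
\bibitem{Tseng} P. Tseng, \emph{Growth behavior of a class of merit functions for the nonlinear complementarity problem}, J. Optim. Theory Appl. \textbf{89} (1996), 17--37.
\bibitem{YZ} J. J. Ye and D. L. Zhu, \emph{Optimality conditions for bilevel programming problems}, Optimization \textbf{33} (1995), 9--27.
\bibitem{ZZ} A. B. Zemkoho and S. Zhou, \emph{Theoretical and numerical comparison of the Karush-Kuhn-Tucker and value function reformulations in bilevel optimization}, Comput. Optim. Appl. \textbf{78} (2021), 625--674; arXiv:2004.10830.
\end{thebibliography}
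\end{document}
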